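# Constrained multicriteria location problems with different elliptic norms: Size of nondominated solution sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how complicated the set of weakly efficient locations can be when each of $k$ demand points measures distance with its own elliptic norm. In the plane, with a convex $m$-gon as feasible region, the largest possible number of faces of this set is $\Theta(k^2+m)$, against $\Theta(k+m)$ for a common elliptic norm. In fixed dimension $d$, with a fixed number of strictly feasible convex quadratic constraints, the number of faces is $O(k^{\lfloor (d+s-1)/2\rfloor})$ when the matrices of the norms span at most $s$ dimensions. For every $s\le 2d-1$ this order is attained by norms arbitrarily close to the Euclidean one.

*Keywords:* Location; Multicriteria; Elliptic norms; Upper Bound Theorem

## 1. Introduction

The users of a facility rarely agree on where it should be placed, and they may also disagree on how distance should be measured. A multicriteria model answers with the whole set of nondominated locations. The usefulness of that answer depends on how large a description the set requires.

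For criteria $F_1,\dots,F_k$ and a feasible region $Y\subseteq\mathbb R^d$, the problem is

$$v\text{-}\min_{z\in Y}\,(F_1(z),\dots,F_k(z)).\tag{1}$$

In the Point-Objective model, $F_i$ is the distance to a demand point $a_i$. With Euclidean distances, the unconstrained solution set is the convex hull of the demand points, and the constrained set is its projection onto a closed convex $Y$ [1]. In the plane, the projection property extends to any common norm [2]. The size of a convex hull is governed by McMullen's Upper Bound Theorem [3]: it has $O(k^{\lfloor d/2\rfloor})$ faces.

Puerto and Rodríguez-Chía [4] gave a planar description that allows a different norm at each demand point. Their Corollary 4.2 assembles the solution set from all the three-criteria and bicriteria subproblems. Their Example 3.5 solves a problem with two elliptic norms. Their Example 3.3 shows that, for general strictly quasiconvex criteria, a bicriteria solution set may cross a line infinitely often.

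Other reductions to subproblems appear in [5,6]. Convex quadratic criteria, which have the same solution sets as elliptic distances, are studied in [7,8]. The same sets occur in statistics as the ridgeline manifolds of normal mixtures [9].

The description in [4] has a cubic number of terms, whereas a planar convex hull has linear size. We are not aware of an earlier superlinear lower bound for the planar problem with different elliptic norms. We prove that the correct order is quadratic, even for nearly Euclidean norms, and that a convex polygonal constraint contributes only an additive term. The quadratic bound is one case of an Upper Bound Theorem whose exponent depends on the dimension $s$ spanned by the matrices of the norms. We show that the exponent is sharp for $s\le2d-1$, which covers every planar case.

Several tools come from discrete geometry. We lift each criterion to its vector of coefficients, as is done for anisotropic Voronoi diagrams [10]. Our examples combine the polytopes with large shadows of Amenta and Ziegler [11] with a grid of parabolas, a familiar device in lower bounds for envelopes. A close planar relative is the quadratic lower bound for the changes in a moving convex hull [12], since the complement of our unconstrained solution set is swept out by a moving convex polygon. Here, however, only changes on the boundary of the swept region count, and the motion must come from positive definite matrices.

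Section 2 introduces the model and defines faces. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 contains concluding remarks. Two technical lemmas are proved in the Appendix.

## 2. The model

Let $d\ge2$ and $[k]=\{1,\dots,k\}$. For $i\in[k]$, let $a_i\in\mathbb R^d$ and let $Q_i$ be a symmetric positive definite matrix. Put

$$F_i(z)=\langle Q_i(z-a_i),z-a_i\rangle^{1/2},\qquad g_i(z)=Q_i(z-a_i).$$

Throughout, $s\le d(d+1)/2$ is an upper bound on $\dim\operatorname{span}\{Q_1,\dots,Q_k\}$, and

$$e:=\left\lfloor\frac{d+s-1}{2}\right\rfloor .$$

The feasible region is $Y=\{z:G_j(z)\le0,\ j\in[m]\}$. The $G_j$ are convex polynomials of degree at most two, and we assume that they are simultaneously negative at some point. The case $m=0$ gives $Y=\mathbb R^d$. We write $J(z)=\{j:G_j(z)=0\}$.

The weakly efficient set $\mathrm{WE}(F;Y)$ consists of the points $z\in Y$ for which no $z'\in Y$ satisfies $F_i(z')<F_i(z)$ for all $i$. A *multiplier* at $z\in Y$ is a vector $\lambda\in\mathbb R_+^k$ such that

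$$\sum_{i}\lambda_i g_i(z)+\sum_{j\in J(z)}\mu_j\nabla G_j(z)=0\quad\text{for some }\mu\ge0.\tag{2}$$

By the Karush–Kuhn–Tucker theorem, this means that $z$ minimizes $\sum_i\lambda_iF_i^2$ on $Y$. Let $I(z)$ be the union of the supports of all multipliers at $z$. Weighted-sum scalarization for convex criteria gives

$$\mathrm{WE}(F;Y)=\{z\in Y:I(z)\ne\emptyset\}.$$

**Definition 2.1.** A *face* of $\mathrm{WE}(F;Y)$ is a connected component of a set $\{z\in Y:I(z)=I,\ J(z)=J\}$ with $I\neq\emptyset$.

For a common elliptic norm and $Y=\mathbb R^d$, these are exactly the relative interiors of the nonempty faces of $\operatorname{conv}\{a_1,\dots,a_k\}$. Our lower bounds also count the following objects, which depend only on the solution set and not on the criteria that produce it.

**Definition 2.2.** Let $S$ be a closed subset of an affine space $L$. A point $z\in S\cap\operatorname{cl}(L\setminus S)$ is a *reflex corner* of $S$ if some linear functional $\ell$ satisfies $\ell(z'-z)\ge\|z'-z\|$ for all $z'\in L\setminus S$ near $z$.

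Thus the complement of $S$ is locally confined to a pointed cone. No regular $C^1$ curve in the boundary of $S$ can pass through such a point.

A *certificate* at $z\in Y$ is a vector $u$ with $\langle g_i(z),u\rangle\ge0$ for all $i$ and $\langle\nabla G_j(z),u\rangle\ge0$ for all $j\in J(z)$. The next result is a form of strict complementarity.

**Theorem 2.1.** *For $z\in Y$ and $I\subseteq[k]$, we have $I(z)=I$ if and only if both of the following hold:*

1. *Some multiplier at $z$ has support $I$.*
2. *Some certificate $u$ at $z$ satisfies $\langle g_i(z),u\rangle=0$ exactly for $i\in I$.*

**Proof.** Taking the inner product of (2) with $u$ shows that $\lambda_i\langle g_i(z),u\rangle=0$ for every multiplier and every certificate. Hence the two conditions imply $I(z)=I$.

Tucker's theorem [13] states that, for finitely many vectors $v_l$, there are $\theta\ge0$ and $u$ with $\sum_l\theta_lv_l=0$, $\langle v_l,u\rangle\ge0$ and $\theta_l+\langle v_l,u\rangle>0$ for all $l$. Applied to the vectors in (2), it gives the two conditions for some index set. By the first part, that set is $I(z)$. $\square$

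For the unconstrained problem we write $W$ for the solution set and $I_0(z)$ for the index set. The set $W$ is compact, being the image of a simplex under $\lambda\mapsto(\sum\lambda_iQ_i)^{-1}\sum\lambda_iQ_ia_i$.

**Lemma 2.1.** *A point $z$ lies in $\operatorname{int}W$ if and only if the vectors $g_i(z)$, $i\in I_0(z)$, span $\mathbb R^d$. In that case $I_0(z)=[k]$. Every other point is the origin of an open ray that misses $W$.*

**Proof.** Suppose that $\operatorname{cone}\{g_i(z):i\in[k]\}=\mathbb R^d$. The same then holds near $z$. Since the cone contains $-\sum_i g_i(z)$, there is a multiplier of full support. Thus $z\in\operatorname{int}W$ and $I_0(z)=[k]$.

Otherwise there is a certificate $u\neq0$, and it is orthogonal to $g_i(z)$ for $i\in I_0(z)$. For $t>0$ and every $i$,

$$\langle g_i(z+tu),u\rangle\ge t\langle Q_iu,u\rangle>0,$$

so $z+tu\notin W$. $\square$

## 3. The upper bound

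We first keep the number of constraints fixed, in any dimension. We then let it grow in the plane.

### 3.1. The case of a fixed number of constraints

We use two known facts.

**(A)** Among $D$-dimensional polytopes with a given number of vertices, the cyclic polytope maximizes every flag number [14]. Consequently, for fixed $D$, a polytope with at most $k$ vertices has $O(k^{\lfloor D/2\rfloor})$ chains of faces.

**(B)** The number of connected components of a set defined by polynomial equations and inequalities is bounded in terms of the number of variables, the number of polynomials and their degrees [15]. The same bound holds for projections of that set.

**Theorem 3.1.** *The set $\mathrm{WE}(F;Y)$ has at most $Ck^e$ faces, where $C$ depends only on $d$ and $m$.*

**Remark 3.1.** For $s=1$ and $m=0$, this is the asymptotic Upper Bound Theorem. Every two further dimensions in the span of the matrices raise the exponent by one.

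**Proof.** Let $V$ be the vector space spanned by the affine maps $g_1,\dots,g_k$. Their linear parts span at most $s$ dimensions, so $\dim V\le d+s$. Put $K=\operatorname{cone}\{g_1,\dots,g_k\}\subseteq V$. The trace of the linear part is positive on each generator. Hence $K$ is the cone over a polytope of dimension at most $d+s-1$ with at most $k$ vertices. By (A), it has $O(k^e)$ chains of faces.

For a nonzero face $E$ of $K$, let $I_E=\{i:g_i\in E\}$, and let $E^\diamond\subseteq V^*$ be the dual face. Their relative interiors are

$$\operatorname{ri}E=\Big\{\sum_{i\in I_E}\lambda_ig_i:\lambda_i>0\Big\},$$

$$\operatorname{ri}E^\diamond=\{\eta:\eta(g_i)=0\text{ for }i\in I_E,\ \eta(g_i)>0\text{ for }i\notin I_E\}.$$

Choose $f_E\in\operatorname{ri}E$ and $\eta_E\in\operatorname{ri}E^\diamond$. In particular, $\eta_K=0$. For $z,u\in\mathbb R^d$, define $\eta_{z,u}\in V^*$ by $\eta_{z,u}(f)=\langle f(z),u\rangle$.

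Consider a chain $\mathcal C$ of nonzero faces $E_1\subsetneq\dots\subsetneq E_h=K$, an index $p\in[h]$ and a set $J\subseteq[m]$. Let $S(\mathcal C,p,J)$ consist of the points $z\in Y$ with $J(z)=J$ for which there are $\sigma_l>0$, $\tau_l>0$, $\mu_j\ge0$ and $u\in\mathbb R^d$ satisfying

$$\begin{aligned}
&\sum_{l\le p}\sigma_lf_{E_l}(z)+\sum_{j\in J}\mu_j\nabla G_j(z)=0,\\
&\eta_{z,u}=\sum_{l\ge p}\tau_l\eta_{E_l},\qquad \langle\nabla G_j(z),u\rangle\ge0\quad(j\in J).
\end{aligned}\tag{3}$$

Here $\sum_{l\le p}\sigma_lf_{E_l}\in\operatorname{ri}E_p$ and $\sum_{l\ge p}\tau_l\eta_{E_l}\in\operatorname{ri}E_p^\diamond$. Theorem 2.1 therefore gives $I(z)=I_{E_p}$ throughout $S(\mathcal C,p,J)$.

These sets cover $\mathrm{WE}(F;Y)$. Indeed, given a weakly efficient $z$, take $\lambda$ and $u$ from Theorem 2.1. The functional $\eta_{z,u}$ exposes a face $E$ with $I_E=I(z)$, so $\sum\lambda_ig_i\in\operatorname{ri}E$ and $\eta_{z,u}\in\operatorname{ri}E^\diamond$. Barycentric subdivision of $E$ expresses the first element as a positive combination of the $f_{E_l}$ along a chain ending at $E$. Barycentric subdivision of $E^\diamond$ expresses the second as a positive combination of the $\eta_{E_l}$ along a chain from $E$ to $K$. Joining the two chains gives (3).

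There are $O(2^mk^e)$ sets $S(\mathcal C,p,J)$. By (B), the number of components of each is bounded in terms of $d$ and $m$. Each component lies in a single face, and the result follows. $\square$

### 3.2. The case of a convex polygon

Let $d=2$, and let $Y$ be a convex polygon with $m$ edges, described by $m$ affine inequalities. Now $e=1$ for $s\le2$, and $e=2$ for $s=3$. Implied constants in this subsection are absolute. We choose coordinates in which no edge of $Y$ is vertical. The first lemma is proved in the Appendix.

**Lemma 3.1.** *The boundary $\partial W$ is a disjoint union of $O(k^e)$ points and open arcs, and the points include all endpoints of the arcs. The set $I_0$ is constant on each arc. Each arc is either a segment or a "curved arc", meaning the graph of a continuous function on an interval that meets every line at most twice.*

Comparing every arc with every edge allows $O(k^em)$ crossings. The rays of Lemma 2.1 give a better bound.

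**Lemma 3.2.** *The curved arcs meet $\partial Y$ in $O(k^e+m)$ points.*

**Proof.** By symmetry it suffices to consider the upper boundary of $Y$, which is the graph of a concave function $\psi$.

Near any point of an arc, $\partial W$ coincides with that arc. Hence the points just above a curved arc lie all inside $W$ or all outside it, and likewise the points just below. At least one side is outside. Divide the curved arcs into two classes, according to whether the upper side is outside. Fix one class, list its intersections with the graph of $\psi$ from left to right, and form the word of the corresponding arcs.

We claim that no two letters form an alternating subsequence of length eight. If they did, the six middle abscissae would lie in the domains of both arcs. On the common domain, write the two arcs as $\varphi_-<\varphi_+$. There are then abscissae $x_1<\dots<x_5$ in that domain with

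$$\psi=\varphi_+\ \text{ at }x_1,x_3,x_5,\qquad \psi=\varphi_-\ \text{ at }x_2,x_4.$$

Since both arcs are in the same class, some point with abscissa $x_3$ lies strictly between them and outside $W$. By Lemma 2.1, a ray from this point misses $W$. The ray cannot be vertical. Suppose that it points to the right, and let it be the graph of an affine function $\ell$. Then $\varphi_-<\ell<\varphi_+$ on $[x_3,x_5]$. Thus $\psi-\ell$ is positive at $x_3$ and $x_5$ and negative at $x_4$, contradicting concavity. A ray to the left gives the same contradiction at $x_1,x_2,x_3$.

It follows that two distinct letters are adjacent in the word at most six times. Shorten each arc that occurs to the compact subarc between its first and last intersections, and contract it to a point. The pieces of the graph of $\psi$ between consecutive distinct letters then form a planar multigraph. It has $O(k^e)$ vertices and edge multiplicity at most six, so it has $O(k^e)$ edges.

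The word therefore consists of $O(k^e)$ runs of equal letters. Cutting the runs at the vertices of $Y$ produces $O(k^e+m)$ blocks. Each block involves one arc and one edge, so it contains at most two points. $\square$

**Theorem 3.2.** *If $d=2$ and $Y$ is a convex $m$-gon, then $\mathrm{WE}(F;Y)$ has $O(k^e+m)$ faces.*

**Proof.** Superpose $\partial Y$ and the decomposition of Lemma 3.1. Whenever the minimizer of some $F_i$ on $Y$ lies in $\partial Y$, add it as a vertex. A straight arc meets $\partial Y$ in at most two points or in a segment. By Lemma 3.2, the resulting subdivision has $O(k^e+m)$ cells. We show that $I$ and $J$ are constant on each cell contained in $Y$.

This is clear for $J$. It is also clear for $I$ on vertices and on cells in $\operatorname{int}Y$, where $I=I_0$. Let $c$ be a one-dimensional cell in an edge of $Y$ with outer normal $\nu$. If $c\subseteq\operatorname{int}W$, then $I=[k]$ on $c$. Otherwise $c$ misses $\operatorname{int}W$, and $I_0$ is constant on $c$. No $g_i(z)$ with $z\in c$ is a nonnegative multiple of $-\nu$, because such a point would minimize $F_i$ on $Y$. Put

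$$U=\{z\in c:-\nu\in\operatorname{cone}\{g_1(z),\dots,g_k(z)\}\}.$$

On $c\setminus U$, equation (2) forces $\mu=0$, so $I=I_0$. At $z\in U$, the vector $-\nu$ is a positive combination of two linearly independent vectors $g_i(z)$ and $g_j(z)$. Hence $U$ is open in $c$. Moreover, $-\nu$ is interior to the cone, so $I=[k]$ on $U$.

It remains to show that $U$ is closed in $c$. Let $z_n\in U$ tend to $z\in c$, and pass to a subsequence on which the pair $i,j$ is fixed. If the two coefficients stay bounded, then $z\in U$. Otherwise, normalizing them gives a nontrivial nonnegative relation between the nonzero vectors $g_i(z)$ and $g_j(z)$. Then $i,j\in I_0(z)=I_0(z_n)$, and Lemma 2.1 gives $z_n\in\operatorname{int}W$, a contradiction. Thus $U=\emptyset$ or $U=c$. $\square$

## 4. The lower bound

The construction has two steps. We show that nearly Euclidean norms can imitate a linear program whose right-hand side depends quadratically on parameters. We then build such a program with many optimal bases.

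Fix integers $1\le n\le d-1$ and $0\le r\le n$. A *model system* is a family of functions of $(x,y,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-1}$ of the form

$$H_i=\alpha_iy+\langle b_i,w\rangle+c_i+\langle\beta_i,x\rangle+\sum_{l=1}^r\gamma_{il}x_l^2,\qquad \alpha_i\ge0.\tag{4}$$

**Definition 4.1.** For any finite family of polynomials $H_i(x,y,w)$, a point is *regular* if:

(i) exactly $n+d$ of the $H_i$, called *active*, vanish there, and the others are positive;

(ii) the gradients of the active functions are linearly independent;

(iii) $\sum_{i\text{ active}}\lambda_i\nabla_wH_i=0$ for some $\lambda_i>0$.

A regular point persists, with the same active set, under small changes of the coefficients of polynomials of bounded degree. For (i) and (ii), this is the implicit function theorem. By (ii), the active vectors $\nabla_wH_i$ span $\mathbb R^{d-1}$, so a positive relation as in (iii) also persists.

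**Lemma 4.1.** *Suppose that a model system of $k>n+d$ functions has $M$ regular points with distinct active sets. For every $\varepsilon>0$ there are $k$ elliptic distances such that:*

1. *$\|Q_i-\mathrm{Id}\|<\varepsilon$ for all $i$, and the $Q_i$ span at most $1+n+r$ dimensions;*
2. *$W\cap L$ has $M$ reflex corners in $L=\{z:z_l=0\text{ for }n<l<d\}$, and they lie in distinct faces of $W$.*

**Proof.** Add a small positive multiple of $y$ to each $H_i$ and rescale, so that every $\alpha_i=1$. Regard $x$ and $\beta_i$ as vectors of $\mathbb R^{d-1}$ by appending zeros. Let $\bar b_i$ be $b_i$ with its coordinates after the $n$th replaced by zero. Let $\Gamma_i$ be the diagonal matrix of order $d-1$ with entries $\gamma_{i1},\dots,\gamma_{ir},0,\dots,0$. For small $t>0$, define

$$v_i=t^3\beta_i-t\bar b_i,\qquad
Q_i=\begin{pmatrix}\mathrm{Id}+t\Gamma_i&v_i\\ v_i^{T}&1\end{pmatrix},\qquad
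a_i=-Q_i^{-1}\begin{pmatrix}b_i\\ t^4c_i\end{pmatrix}.\tag{5}$$

These matrices tend to the identity as $t\to0$. They differ from it only in $r$ fixed diagonal positions and $n$ fixed symmetric pairs of positions. This proves assertion 1.

Set

$$\zeta=t^4y-t^3\|x\|^2,\qquad p=t^2x+t^4w,\qquad z=(tx,\zeta),\qquad u=(p,1).$$

The map $(x,y)\mapsto z$ is a diffeomorphism onto $L$. For fixed $x$, the map $w\mapsto p$ is an affine bijection. Expanding (5) gives

$$\langle g_i(z),u\rangle=\big[t\langle p,x\rangle+\zeta\big]+\big[\langle p,b_i\rangle+t\langle v_i,x\rangle\big]+t^2\langle p,\Gamma_ix\rangle+\zeta\langle p,v_i\rangle+t^4c_i.$$

The first bracket equals $t^4y+t^5\langle w,x\rangle$. The second equals $t^4(\langle b_i,w\rangle+\langle\beta_i,x\rangle)$. The next two terms are $t^4\langle x,\Gamma_ix\rangle+O(t^6)$ and $O(t^6)$. Therefore, coefficient by coefficient,

$$\widetilde H_i(x,y,w):=t^{-4}\langle g_i(z),u\rangle=H_i(x,y,w)+O(t).$$

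For small $t$, the family $\widetilde H_i$ has $M$ regular points with the original active sets.

Fix one of them, with active set $I$ and weights $\lambda_i$. The vector $\nabla_w\widetilde H_i$ consists of the first $d-1$ coordinates of $g_i(z)$. Thus $\sum_{i\in I}\lambda_ig_i(z)$ vanishes in those coordinates. It is also orthogonal to $u=(p,1)$, so it is zero. Theorem 2.1 gives $I_0(z)=I$. Hence the $M$ points belong to distinct faces.

We now check that $z$ is a reflex corner. The active $\widetilde H_i$ form a local coordinate system, so there are arbitrarily close points at which all $\widetilde H_i$ are positive. Consequently $z\in\operatorname{cl}(L\setminus W)$.

The vectors $g_i(z)$, $i\in I$, span $u^\perp$, and at least one index is inactive. Every certificate at $z$ is therefore a nonnegative multiple of $u$. Let $z'\in L\setminus W$ tend to $z$. It has a unit certificate, and by compactness this certificate tends to $u/\|u\|$. After rescaling the certificate, we obtain a point $(x',y',w')$ near $(x,y,w)$ at which all $\widetilde H_i\ge0$.

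Write $\Delta=(x'-x,y'-y,w'-w)$. Since the active functions are local coordinates, there is a constant $\delta>0$ such that

$$\delta\|\Delta\|\le\sum_{i\in I}\lambda_i\widetilde H_i(x',y',w')=\ell(x'-x,y'-y)+o(\|\Delta\|).$$

The linear term $\ell$ does not involve $w'-w$, by (iii). Thus, for $z'$ close to $z$,

$$\ell(x'-x,y'-y)\ge\tfrac{\delta}{2}\,\|(x'-x,y'-y)\|.$$

Transferring this inequality through the diffeomorphism $(x,y)\mapsto z$ and rescaling $\ell$ gives the condition of Definition 2.2. $\square$

The planar construction can now be written explicitly.

**Example 4.1.** Let $d=2$, $n=r=1$ and $q\ge2$. Consider the $2q$ functions

$$A_j=y+2jw+j^2,\qquad B_i=(x-2qi)^2-q-w,\qquad i,j\in[q].$$

For $i\in[q]$ and $1\le j<q$, take

$$x=2qi+\sqrt{q-j-\tfrac12},\qquad y=j(j+1),\qquad w=-j-\tfrac12 .$$

At this point $A_l=(l-j)(l-j-1)$, $B_i=0$, and every other $B_l$ is positive. The active functions are thus $A_j$, $A_{j+1}$ and $B_i$. Their gradients are independent, and $A_j+A_{j+1}+(4j+2)B_i$ does not depend on $w$. Lemma 4.1 yields $2q$ nearly Euclidean distances whose solution set has at least $q(q-1)$ reflex corners. Every decomposition of its boundary into points and smooth arcs therefore has $\Omega(q^2)$ pieces.

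In higher dimensions, the polygon $\{A_j\ge0\}$ is replaced by the following polyhedron. Its existence is deduced from [11] in the Appendix.

**Lemma 4.2.** *Fix $D\ge2$. For all large $q$, there are at most $q$ affine functions $A_j$ of $(y,\xi,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^{D-2}$, with nonnegative coefficients of $y$, and $\Omega(q^{\lfloor D/2\rfloor})$ vertices of $\{A_j\ge0\text{ for all }j\}$ with the following properties. At each of these vertices exactly $D$ functions vanish. Their gradients are independent, and some combination of these gradients with positive coefficients has the form $(1,\kappa,0)$ with $\kappa\in\mathbb R$.*

**Theorem 4.1.** *Fix $d\ge2$ and $1\le s\le2d-1$. There is a constant $c>0$ with the following property. For all large $k$, every $\varepsilon>0$ and every feasible region $Y$ as in Section 2, there are $k$ elliptic distances such that:*

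1. *$\|Q_i-\mathrm{Id}\|<\varepsilon$ for all $i$, and the $Q_i$ span at most $s$ dimensions;*
2. *$\mathrm{WE}(F;Y)$ has at least $ck^e$ faces;*
3. *if $s\ge2$, its section by some affine subspace of dimension $\min\{s,d\}$ has at least $ck^e$ reflex corners.*

**Remark 4.1.** For $s\ge d$, the section is the whole solution set. Taking $s=2d-1$ gives $\Omega(k^{\lfloor 3d/2\rfloor-1})$ reflex corners. This exceeds the order of the largest face count of a convex hull by a factor $k^{d-1}$.

**Proof.** It suffices to treat $Y=\mathbb R^d$. Translating and shrinking the configuration of demand points leaves the $Q_i$ unchanged and moves the compact set $W$ into the region where all $G_j<0$. Every nonzero weighted sum of the $F_i^2$ then has its unique minimizer in that region. Hence $\mathrm{WE}(F;Y)=W$, with the same faces.

For $s=1$, use Euclidean distances to the vertices of a cyclic polytope. For $s\ge2$, put

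$$n=\min\{s,d\}-1,\qquad r=s-1-n,\qquad D=n+d-r,\qquad q=\left\lfloor\frac{k}{r+1}\right\rfloor .$$

The assumption $s\le2d-1$ gives $0\le r\le n$, and hence $D\ge2$.

Apply Lemma 4.2 in the $D$ variables $y,x_{r+1},\dots,x_n,w_1,\dots,w_{d-1}$. Take $\xi=w_1$ if $r\ge1$, and $\xi=x_1$ if $r=0$. Next replace $y$ by $y+T(w_1+\dots+w_r)$, with $T$ large. At each selected vertex, the positive combination of the active $A_j$ now has a positive coefficient of $w_l$ for $l\le r$ and a zero coefficient of $w_l$ for $l>r$. After translating and positively rescaling $w_1,\dots,w_r$, we may also assume that these coordinates lie in $(0,1)$ at all selected vertices.

Add the functions

$$B_{l,i}=(x_l-2i)^2-w_l,\qquad l\in[r],\ i\in[q].$$

We obtain a model system of at most $(r+1)q$ functions. Add copies of the constant $1$ until there are exactly $k$.

Choose a selected vertex and indices $i_1,\dots,i_r\in[q]$, and set $x_l=2i_l+\sqrt{w_l}$ for $l\le r$. We check the three conditions for this point to be regular.

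(i) The active functions are the $D$ functions $A_j$ of the vertex and the $r$ functions $B_{l,i_l}$, making $n+d$ in total. For $i\ne i_l$ we have $|x_l-2i|>1$, so $B_{l,i}>0$.

(ii) The $A_j$ do not involve $x_1,\dots,x_r$. Among those variables, $B_{l,i_l}$ involves only $x_l$, with derivative $2\sqrt{w_l}\ne0$. Hence the active gradients are independent.

(iii) Start from the positive combination of the $A_j$, and give $B_{l,i_l}$ a weight equal to the coefficient of $w_l$ in that combination. All derivatives in $w$ cancel.

Different choices have different active sets. Their number is $\Omega(q^{r+\lfloor D/2\rfloor})$, and

$$r+\left\lfloor \frac D2\right\rfloor=\left\lfloor\frac{n+d+r}{2}\right\rfloor=e.$$

Lemma 4.1 completes the proof, since $1+n+r=s$ and $\dim L=n+1=\min\{s,d\}$. $\square$

Together with Theorem 3.1, this determines the exponent.

**Corollary 4.1.** *Fix $d\ge2$, $1\le s\le2d-1$ and a feasible region $Y$ as in Section 2. Among instances whose matrices span at most $s$ dimensions, the largest number of faces of $\mathrm{WE}(F;Y)$ is $\Theta(k^{\lfloor(d+s-1)/2\rfloor})$.*

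**Corollary 4.2.** *For $k\ge3$ elliptic distances in the plane and a convex $m$-gon $Y$, the largest number of faces of $\mathrm{WE}(F;Y)$ is $\Theta(k^2+m)$. If the matrices span at most two dimensions, it is $\Theta(k+m)$.*

**Proof.** Theorem 3.2 gives the upper bounds, and Theorem 4.1 gives instances with $\Omega(k^e)$ faces. For Euclidean distances to points whose convex hull contains $Y$, the solution set is $Y$ itself, which has at least $2m$ faces. The larger of these two lower bounds has order $k^e+m$. $\square$

## 5. Concluding remarks

For elliptic norms and polygonal constraints, Corollary 4.2 settles how far the planar description in [4] can be shortened when the boundary is listed explicitly. A total of $O(k^2+m)$ pieces always suffices. The quadratic term cannot be removed by assuming that the norms are nearly equal.

The quadratic behavior requires matrices that span all three dimensions. A planar family with $s\le2$ can be diagonalized by one linear change of coordinates. Thus ellipses with parallel axes give solution sets of linear size, however different their eccentricities are.

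For $d\ge3$, the matrices may span more than $2d-1$ dimensions. Theorem 3.1 still applies, but we do not claim that it is sharp there. The first case left open is $d=3$, $s=6$, where our bounds are $\Omega(k^3)$ and $O(k^4)$.

## Appendix A

**Proof of Lemma 3.1.** For $I\ne\emptyset$, put $Z_I=\{z\in\partial W:I_0(z)=I\}$. By Lemma 2.1, a point with $I_0(z)=I$ belongs to $Z_I$ exactly when the vectors $g_i(z)$, $i\in I$, do not span the plane. Choose a basis of $\operatorname{span}\{g_i:i\in I\}$. It has at most five elements, so this condition is the vanishing of at most ten determinants, each of degree at most two.

Add these equations to the definition of the corresponding sets $S(\mathcal C,p,\emptyset)$ in the proof of Theorem 3.1, with $m=0$. By (B), the disjoint sets $Z_I$ have $O(k^e)$ components in total.

If all $a_i$ with $i\in I$ coincide, then $Z_I$ contains at most that point. Otherwise choose $i,j\in I$ with $a_i\ne a_j$. The polynomial $\det(g_i(z),g_j(z))$ vanishes on $Z_I$. It is not identically zero, because its differential at $a_i$ is the nonzero functional $v\mapsto\det(Q_iv,g_j(a_i))$. Hence $Z_I$ lies on a conic, possibly degenerate.

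Cut each component of $Z_I$ at its endpoints and at the crossing point of the conic, if there is one. If the conic is nondegenerate, also cut at its points of vertical tangency. Each component splits into a bounded number of points and open arcs of the required kinds.

Finally, every endpoint lies in the closed set $\partial W$ and belongs to at most one open arc. Cutting that arc there adds $O(k^e)$ pieces in total. $\square$

**Proof of Lemma 4.2.** Amenta and Ziegler [11] prove the following for fixed $D\ge2$. There is a $D$-dimensional polytope $R$ with at most $q$ facets whose image under a linear map $\pi:\mathbb R^D\to\mathbb R^2$ is a polygon with $\Omega(q^{\lfloor D/2\rfloor})$ vertices.

Write $R=\{P_j\ge0\text{ for all }j\}$ with $P_j$ affine. For each vertex of the polygon, choose a linear functional $\ell_h$ minimized only there. The functionals $\ell_h\circ\pi$ have pairwise disjoint minimizing faces on $R$.

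Perturb the constant terms of the $P_j$ so that exactly $D$ of them vanish at each vertex. Then perturb $\pi$ so that no $\ell_h\circ\pi$ is constant on an edge. Each of these functionals now has a unique minimizer $v_h$. For small perturbations, these minimizers lie near the original disjoint faces, so they are distinct.

The affine function $\phi_h(v)=\ell_h(\pi(v-v_h))$ is positive on $R\setminus\{v_h\}$. It is therefore a combination, with positive coefficients, of the $D$ functions $P_j$ that vanish at $v_h$.

Call one of these vertices $v_0$. Choose affine coordinates $(\theta,\xi,\omega)$ with origin $v_0$ such that $\theta=\phi_0$ and every $\phi_h$ depends only on $(\theta,\xi)$. To an affine function

$$P=p_0+p_1\theta+p_2\xi+\langle p_3,\omega\rangle$$

associate

$$P'=p_0y+p_1+p_2\xi+\langle p_3,\omega\rangle .$$

This correspondence is a linear bijection, and

$$P'(1/\theta,\xi/\theta,\omega/\theta)=P(\theta,\xi,\omega)/\theta.$$

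Put $A_j=P_j'$. Its coefficient of $y$ is $P_j(v_0)\ge0$.

For $h\ne0$ we have $\theta(v_h)>0$. At the image of $v_h$, the same $D$ functions vanish and the others are positive. These $D$ affine functions are linearly independent and have a common zero, so their gradients are independent. Their positive combination $\phi_h'$ does not involve $\omega$, and its coefficient of $y$ is $\phi_h(v_0)>0$. Dividing by that coefficient gives a gradient of the form $(1,\kappa,0)$. $\square$
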